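# A Classification of Mean-Based Trust Region Acceptance Tests for Convex Multi-objective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansary's trust region proximal gradient method accepts a step when the smallest of the objective reductions is large enough. In this paper, we determine which means of the reductions can replace the minimum. A mean is a monotone function that commutes with shifts and positive scalings. For convex problems and bounded model matrices, criticality of all accumulation points is guaranteed if and only if the mean is bounded above by one fixed weighted average. Every other mean produces a cycle of non-critical points on a strongly convex problem in two variables, from an open set of starting points. With exact Hessians this happens for every acceptance threshold. With damped BFGS matrices started from the identity, it happens on a composite problem for all small thresholds, and for every threshold if the mean is an order statistic other than the minimum. Further, on strongly convex problems whose smooth parts have Lipschitz gradients, the minimum is the only mean that guarantees a linear rate for all bounded model matrices.

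## 1 Introduction

Descent methods for multi-objective optimization look for a direction that improves all objectives at once. Steepest descent [7], Newton [6], proximal gradient [14] and trust region methods [3, 13, 16] have been built on this idea. In a trust region method, a trial step produces $m$ actual reductions, one for each objective. These must be combined into a single decision to accept or reject the step.

Two tests are common. One requires sufficient decrease of every objective [3]. The other requires sufficient decrease of the function $\max_jF_j$ [16]. Berkemeier and Peitz [2] consider both. For composite convex problems, Ansary [1] uses the minimum of the reductions together with Powell's damped BFGS matrices. His convergence theorem states that accumulation points are critical when the matrices and the initial level set are bounded. In Note 3 of [1], he observes that some earlier articles use the maximum of the reductions, and that his proof breaks down for that choice.

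This leaves open whether the theorem itself fails for the maximum, and how far the minimum can be relaxed. We answer both questions for all means $\Phi$ (Definition 1). These include weighted averages, medians, trimmed means and order statistics. Call $\Phi$ *dominated* if it is bounded above by a fixed weighted average. For bounded model matrices there are three cases.

| Mean | Accumulation points on convex problems | Distance to the efficient set (strongly convex $F_j$, Lipschitz $\nabla f_j$) |
|---|---|---|
| Minimum | Critical | Converges linearly |
| Any other dominated mean | Critical | Square summable, with no better rate in general |
| Not dominated | Can form a non-critical cycle | Need not tend to zero |

In particular, the arithmetic mean is the most permissive symmetric mean for which the convergence guarantee survives. Allowing any one objective to fail the test already destroys the guarantee, however large $m$ is. This remains true with the BFGS update used in [1].

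We also locate two boundaries of the failure. With exact Hessians, it is impossible when the common condition number of the smooth parts is below $2$, and it occurs above $2$ for small thresholds. If the objectives lie in an affine space of functions of dimension $q$, then ignoring the $\ell$ worst reductions is safe exactly when $(q+1)\ell<m$.

Several ingredients come from earlier work.

- The positive results adapt standard trust region arguments. The linear rate for the minimum follows the merit function argument of Tanabe et al. [15].
- Cycles of voting rules are classical. Lemma 1 is an analogue of the role of veto players in Nakamura [11]. The counting bound in Theorem 7 is that of the centerpoint theorem and of Greenberg [9].
- The BFGS construction starts from a four-cycle of secant type. Such cycles appear in [8, 10].

Failures of single objective BFGS are known for nonconvex functions [5] and for nonsmooth convex functions [17]. In our examples the update is applied only to smooth convex functions, and the failure is caused by the acceptance test. To our knowledge, the classification is new. It does not cover the test of [16], which depends on the objective values as well as on their reductions.

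The paper is organized as follows. Section 2 introduces means and an interpolation lemma. Section 3 states the method, and Section 4 proves the convergence results. Section 5 constructs the examples showing that these results cannot be improved.

## 2 Preliminaries

Let $m\ge2$ and $\Lambda_m=\{1,\dots,m\}$. We study
$$(MOP):\qquad \min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=f_j+g_j,$$
where $f_j,g_j:\mathbb R^n\to\mathbb R$ are convex and $f_j$ is continuously differentiable. Vector inequalities are componentwise.

A point $x$ is *critical* if $\max_jF_j'(x;d)\ge0$ for all $d$. By convexity, this holds exactly when no $y$ satisfies $F(y)<F(x)$. A point $x$ is *efficient* if no $y$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. The set of efficient points is denoted by $X^*$.

We write $\mathbf 1$ for the vector of ones, $e_j$ for the unit vectors, and $S_m=\{w\ge0:\mathbf 1^Tw=1\}$. The entries of $r\in\mathbb R^m$ in increasing order are $r_{(1)}\le\dots\le r_{(m)}$.

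**Definition 1.** A *mean* is a componentwise nondecreasing function $\Phi:\mathbb R^m\to\mathbb R$ such that
$$\Phi(\alpha r+\beta\mathbf 1)=\alpha\Phi(r)+\beta\qquad(\alpha\ge0,\ \beta\in\mathbb R).$$
It is *dominated* if there is $w\in S_m$ with $\Phi(r)\le w^Tr$ for all $r$.

Every mean satisfies $r_{(1)}\le\Phi(r)\le r_{(m)}$ and $|\Phi(r)-\Phi(r')|\le\|r-r'\|_\infty$.

**Lemma 1.** *A mean $\Phi$ is not dominated if and only if there are vectors $v^0,\dots,v^{N-1}$ with*
$$\Phi(v^k)>0\ \text{ for all }k,\qquad \sum_kv^k=0.\tag{1}$$
*In this case, such vectors exist for every sufficiently large $N$.*

**Proof:** If $\Phi\le w^T(\cdot)$, then (1) would give $0=\sum_kw^Tv^k>0$.

Conversely, suppose (1) has no solution. Then the convex hull of the open cone $C=\{\Phi>0\}$ is an open convex cone that omits $0$. Hence some $w$ satisfies $w^Tv>0$ on $C$. Since $C$ contains all positive vectors, we may take $w\in S_m$. For any $r$ and $\varepsilon>0$, the vector $r-(\Phi(r)-\varepsilon)\mathbf 1$ lies in $C$. Thus $w^Tr>\Phi(r)-\varepsilon$, and $\Phi$ is dominated.

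Finally, replacing a vector in (1) by its two halves increases $N$ by one. ∎

**Note 1.** Averaging over permutations shows that a symmetric mean is dominated exactly when it never exceeds the arithmetic mean. A mean with $\Phi(r)\ge r_{(2)}$ for all $r$ is not dominated, because the vectors $\mathbf 1-me_j$, $j\in\Lambda_m$, satisfy (1).

The next lemma is a standard kind of convex interpolation. We prove the form that we need.

**Lemma 2.** *Suppose finitely many distinct points $x^k\in\mathbb R^n$, numbers $\gamma^k$ and vectors $\xi^k$ satisfy*
$$\gamma^l>\gamma^k+(\xi^k)^T(x^l-x^k)\qquad(l\ne k).\tag{2}$$
*Put $A_k(x)=\gamma^k+(\xi^k)^T(x-x^k)$.*

1. *For any positive definite matrices $H^k$, there is a strongly convex $C^\infty$ function with bounded Hessian that equals $A_k(x)+\frac12(x-x^k)^TH^k(x-x^k)$ near each $x^k$.*
2. *There are a strongly convex function $g:\mathbb R^n\to\mathbb R$ and $\nu>0$ such that $g(x^k)=\gamma^k$ and $\partial g(x^k)$ contains the ball of radius $\nu$ about $\xi^k$.*

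**Proof:** For part 2, take $\nu$ small and
$$g(x)=\max_k\{A_k(x)+\nu\|x-x^k\|+\nu\|x-x^k\|^2\}.$$

For part 1, let $\omega$ be an even convex $C^\infty$ function that equals $t^2/2$ near $0$ and is affine for large $t$. For small $\varepsilon>0$, define
$$h_k(x)=A_k(x)+\frac\varepsilon2\|x-x^k\|^2+\varepsilon^2\,\omega\!\left(\varepsilon^{-1}\|(H^k-\varepsilon I)^{1/2}(x-x^k)\|\right).$$
Near $x^k$, this is the required quadratic. On bounded sets $h_k-A_k=O(\varepsilon)$. So (2) gives $h_k(x^l)<h_l(x^l)$ for $l\ne k$ when $\varepsilon$ is small. Also, $h_k-\frac\varepsilon2\|\cdot\|^2$ is smooth and convex, with bounded gradient and Hessian.

Let $M$ be the convolution of the function $(t_k)_k\mapsto\max_kt_k$ with an even mollifier of small support. Then $f=M((h_k)_k)$ equals $h_k$ near $x^k$. The function $M$ is convex and nondecreasing, commutes with adding a constant to all arguments, and has bounded first and second derivatives. Hence $f-\frac\varepsilon2\|\cdot\|^2$ is convex with bounded Hessian. ∎

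For $n=1$, condition (2) holds if each chord slope between neighbouring points is strictly greater than the prescribed derivative at its left end and strictly smaller than that at its right end.

## 3 A trust region proximal gradient method with a general mean

Given $x$ and symmetric positive definite matrices $B_j$, the models of [1] are
$$Q_j(x,d)=\nabla f_j(x)^Td+\tfrac12d^TB_jd+g_j(x+d)-g_j(x).$$
The subproblem is
$$P(x,\Delta):\qquad\min_{\|d\|\le\Delta}\ \max_{j\in\Lambda_m}Q_j(x,d).$$
Let $d$ be its unique solution. The predicted reduction and the vector of actual reductions are
$$\tau=-\max_jQ_j(x,d),\qquad r=F(x)-F(x+d).$$

**Lemma 3.** *The following statements hold.*

1. *Suppose $B_j\preceq bI$ for all $j$, $F(y)\le F(x)-u\mathbf 1$ with $u>0$, and $\|y-x\|\le R$. Then*
$$\tau\ge\frac u2\min\left\{1,\frac\Delta R,\frac u{bR^2}\right\}.$$
2. *For every $j$,*
$$r_j\ge\tau-\left[f_j(x+d)-f_j(x)-\nabla f_j(x)^Td-\tfrac12d^TB_jd\right].$$
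3. *If $B_j\succeq\mu I$ for all $j$, then $\tau\ge\frac\mu2\|d\|^2$.*
4. *The point $x$ is critical if and only if $d=0$.*

**Proof:** For $\alpha\in[0,1]$, convexity gives $Q_j(x,\alpha(y-x))\le-\alpha u+\frac12b\alpha^2R^2$. Taking $\alpha$ equal to the displayed minimum proves part 1. Part 2 restates $Q_j(x,d)\le-\tau$. Part 3 holds because $\max_jQ_j(x,\cdot)$ is $\mu$-strongly convex and vanishes at the feasible point $0$.

If $x$ is not critical, part 1 gives $\tau>0$, so $d\ne0$. If $x$ is critical, the inequality $Q_j(x,d)\ge F_j'(x;d)+\frac12d^TB_jd$ forces $d=0$. ∎

### 3.1 Algorithm

The following method is that of [1] when $\Phi=\min$ and the matrices are updated by the damped BFGS formula. We set the stopping tolerance to zero.

**Algorithm 1.**

- **Step 1.** Choose a mean $\Phi$, a point $x^0$, positive definite matrices $B_j^0$, radii $\Delta_{\rm ini},\Delta_{\min}>0$, and scalars $0<\sigma_0<\sigma_2<1$ and $0<\sigma_3<1<\sigma_1$. Set $k=0$ and $\Delta=\Delta_{\rm ini}$.
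- **Step 2.** Solve $P(x^k,\Delta)$ with the matrices $B_j^k$. If $d=0$, stop.
- **Step 3.** Compute $\rho=\Phi(r)/\tau$. If $\rho<\sigma_0$, replace $\Delta$ by $\sigma_3\Delta$ and return to Step 2.
- **Step 4.** Record $(d^k,\Delta_k,\tau_k,r^k)=(d,\Delta,\tau,r)$ and set $x^{k+1}=x^k+d^k$. If $\rho\ge\sigma_2$, replace $\Delta$ by $\max\{\sigma_1\Delta,\Delta_{\min}\}$.
- **Step 5.** Choose positive definite matrices $B_j^{k+1}$, increase $k$ by one, and return to Step 2.

By *exact Hessians* we mean $B_j^k=\nabla^2f_j(x^k)$. For the BFGS choice, let $s=d^k$, $y=\nabla f_j(x^{k+1})-\nabla f_j(x^k)$ and $B=B_j^k$. Powell's damped update [12] is
$$B_j^{k+1}=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}\qquad\text{whenever }s^Ty\ge0.2\,s^TBs.\tag{3}$$
Otherwise it modifies $y$ first. The inequality in (3) holds throughout our BFGS examples, so they apply to the undamped update as well.

## 4 Convergence analysis of Algorithm 1

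**Theorem 1.** *Suppose $B_j^k\preceq bI$ for all $j,k$. For every mean, each iteration has finitely many rejections, and the algorithm stops only at a critical point. Suppose also that, for some $w\in S_m$ and $c>0$,*
$$w^Tr^k\ge c\,\tau_k\qquad\text{for all }k.\tag{4}$$
*Then every accumulation point of $\{x^k\}$ is critical. Condition (4) holds with $c=\sigma_0$ whenever $\Phi$ is dominated.*

**Proof:** Let $\bar x$ be non-critical, and choose $y$ with $F(y)<F(\bar x)$. By Lemma 3(1), there are a closed ball $U$ about $\bar x$ and constants $c_0,\bar\Delta>0$ such that
$$\tau\ge c_0\min\{\Delta,\bar\Delta\}\qquad(x\in U,\ \Delta>0).\tag{5}$$
The gradients are uniformly continuous on compact sets. After decreasing $\bar\Delta$, we therefore have
$$f_j(x+d)-f_j(x)-\nabla f_j(x)^Td\le(1-\sigma_2)c_0\|d\|\qquad(x\in U,\ \|d\|\le\bar\Delta).$$
Lemma 3(2) and $\Phi\ge\min$ now give
$$\rho\ge\sigma_2\qquad(x\in U,\ \Delta\le\bar\Delta).\tag{6}$$
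Together with Lemma 3(4), this proves the first assertion.

Suppose (4) holds and a subsequence converges to $\bar x$. The nonincreasing sequence $w^TF(x^k)$ then converges, so $\tau_k\to0$. By (5), $\Delta_k\to0$ along the subsequence.

For large $k$ in the subsequence, we thus have $x^{k+1}\in U$. By (6), iteration $k+1$ starts with radius at least $\Delta_{\min}$. Applying (6) at $x^{k+1}$ gives $\Delta_{k+1}\ge\min\{\Delta_{\min},\sigma_3\bar\Delta\}$. By (5), this contradicts $\tau_{k+1}\to0$.

The last assertion follows from $w^Tr^k\ge\Phi(r^k)\ge\sigma_0\tau_k$. ∎

Under (4), accumulation points exist whenever the sequence is infinite and the initial level set of $w^TF$ is bounded.

**Theorem 2.** *Suppose each $F_j$ is $\mu$-strongly convex, each $\nabla f_j$ is $L$-Lipschitz, $B_j^k\preceq bI$, and $\{x^k\}$ is infinite. If $\Phi$ is dominated, then*
$$\sum_k\operatorname{dist}(x^k,X^*)^2<\infty.$$
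*If $\Phi=\min$, then $\operatorname{dist}(x^k,X^*)$ converges to zero R-linearly.*

**Proof:** We use the merit function of [15]:
$$u(x)=\max_y\min_j\{F_j(x)-F_j(y)\},\qquad u_k=u(x^k).$$
By strong convexity, the maximizer $y$ is unique, is efficient, and satisfies $\|y-x\|^2\le2u(x)/\mu$. So it suffices to estimate $u_k$. Directly from the definition,
$$u_{k+1}\le u_k-\min_jr_j^k.\tag{7}$$
The iterates stay in a level set of the strongly convex function $w^TF$. Hence $\{u_k\}$ is bounded and $\sum_k\tau_k<\infty$.

Lemma 3 gives a constant $c_1>0$ such that every trial step at $x^k$ satisfies
$$\tau\ge c_1\min\{u_k,\sqrt{u_k}\,\Delta\},\qquad r_j\ge\tau-\tfrac L2\Delta^2.\tag{8}$$
Thus $\rho\ge\sigma_2$ whenever $\Delta\le c_2\sqrt{u_k}$, where $c_2=\min\{1,2(1-\sigma_2)c_1/L\}$. For $k\ge1$ there are three cases.

- A step is rejected in iteration $k$. Then $\Delta_k\ge\sigma_3c_2\sqrt{u_k}$.
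- No step is rejected, and the previous accepted ratio was at least $\sigma_2$. Then $\Delta_k\ge\Delta_{\min}$.
- Neither of these occurs. Then $\Delta_k=\Delta_{k-1}>c_2\sqrt{u_{k-1}}$, and (7) and (8) give $u_k\le(c_2^{-2}+L/2)\Delta_k^2$.

So $\Delta_k/\sqrt{u_k}$ is bounded away from zero. By (8), $\tau_k\ge c_3u_k$ for some $c_3>0$, and hence $\sum_ku_k<\infty$. If $\Phi=\min$, then (7) gives $u_{k+1}\le(1-\sigma_0c_3)u_k$. ∎

## 5 Counterexamples

We say that Algorithm 1 *cycles* if it accepts every trial step and $x^1,x^2,\dots$ is a periodic sequence of non-critical points. The radius never decreases along such a run.

Replacing $f_j(x),g_j(x)$ by $\theta^2f_j(x/\theta),\theta^2g_j(x/\theta)$ multiplies the unconstrained steps by $\theta$. It preserves the matrices and the ratios. So a cycle of unconstrained steps can always be scaled to fit any given $\Delta_{\rm ini}$.

We begin with a small example for the maximum.

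**Example 1.** Let $n=1$, $m=2$ and $g_1=g_2=0$. By Lemma 2, there is a smooth strongly convex $f_1$ whose values at $-3,-1,1,3$ are $25,11,0,9$, and whose derivatives there are $-8,-6,4,6$. Put $f_2(x)=f_1(-x)$.

Take $\Phi=\max$, $x^0=-1$, $B_1^0=B_2^0=1$ and $\Delta_{\rm ini}\ge4$. The update (3) gives the following iterations.

| $k$ | $x^k$ | $(f_1',f_2')$ | $B_1^k=B_2^k$ | $d^k$ | $\tau_k$ | $r^k$ | $\rho$ |
|---|---|---|---|---|---|---|---|
| 0 | $-1$ | $(-6,-4)$ | 1 | $4$ | 8 | $(2,-25)$ | $1/4$ |
| 1 | $3$ | $(6,8)$ | 3 | $-2$ | 6 | $(9,14)$ | $7/3$ |
| 2 | $1$ | $(4,6)$ | 1 | $-4$ | 8 | $(-25,2)$ | $1/4$ |
| 3 | $-3$ | $(-8,-6)$ | 3 | $2$ | 6 | $(14,9)$ | $7/3$ |

Then $x^4=x^0$ and $B_j^4=B_j^0$. The method cycles for every $\sigma_0\le1/4$, including the value $0.01$ used in [1].

### 5.1 Exact Hessians

**Lemma 4.** *Let $N\ge3$, let $v^0,\dots,v^{N-1}\in\mathbb R^m$ have sum zero, and let $\pi_j^k>\max\{0,v_j^k/2\}$. There are points $x^k\in\mathbb R^2$, indexed modulo $N$, and strongly convex $C^\infty$ functions $f_j$ with bounded Hessians, for which the following holds with $g_j=0$ and exact Hessians.*

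*For $x$ near $x^k$ and $\Delta\ge\Delta_{\rm ini}$, the solution of $P(x,\Delta)$ is $d=x^{k+1}-x$. At $x=x^k$, we have $r=v^k$ and $Q_j(x^k,d)=-\pi_j^k$.*

**Proof:** Let the $x^k$ be consecutive vertices of a regular $N$-gon with side shorter than $\Delta_{\rm ini}$. Put $s^k=x^{k+1}-x^k$, and let $n^k$ be the outer unit normal of this side. Choose periodic values with $\gamma_j^{k+1}=\gamma_j^k-v_j^k$, and set
$$\xi_j^k=-\frac{2\pi_j^k}{\|s^k\|^2}s^k+Mn^k,\qquad H_j^k=\frac{\xi_j^k(\xi_j^k)^T}{2\pi_j^k}+n^k(n^k)^T.$$
For $l=k+1$, condition (2) reads $v_j^k<2\pi_j^k$. For $l\ne k,k+1$, it holds for large $M$, because $(n^k)^T(x^l-x^k)<0$. The matrix $H_j^k$ is positive definite, and $H_j^ks^k=-\xi_j^k$.

Apply Lemma 2(1) for each $j$. Near $x^k$, each $f_j$ equals a quadratic with minimizer $x^{k+1}$. Hence $x^{k+1}-x$ minimizes every $Q_j(x,\cdot)$, and so minimizes their maximum. Finally, $Q_j(x^k,s^k)=\frac12(\xi_j^k)^Ts^k=-\pi_j^k$. ∎

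**Theorem 3.** *Suppose $\Phi$ is not dominated, and fix any scalar parameters of Algorithm 1. There is a problem in $\mathbb R^2$, with $g_j=0$ and strongly convex $C^\infty$ functions $f_j$ having bounded Hessians, on which the method with exact Hessians cycles from an open set of starting points. On the cycle, $\rho=1$.*

**Proof:** Take vectors satisfying (1) with $N\ge3$. Apply Lemma 4 with $\pi_j^k=\max\{\Phi(v^k),v_j^k\}$. Since $\min_jv_j^k\le\Phi(v^k)$, we have $\tau_k=\min_j\pi_j^k=\Phi(v^k)$. Thus $\rho=1$ on the cycle.

From any point sufficiently near $x^0$, the first trial step ends at $x^1$ and is accepted by continuity. The cycle points are non-critical by Lemma 3(4). ∎

**Note 2.** The weights in Theorem 1 cannot be replaced by the current multipliers $\lambda^k\in S_m$ of the subproblem. (A line search using such weights appears in [4].) Apply Lemma 4 with $m=2$ and $N=4$. For even $k$, take $v^k=(1,-1)$ and $\pi^k=(1,2)$. For odd $k$, exchange the components. Exactly one model is active at each step, and its objective decreases by $\tau_k=1$. So $(\lambda^k)^Tr^k/\tau_k=1$ throughout the cycle. The same example defeats the test that checks every objective whose model is active.

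### 5.2 Damped BFGS matrices

Lemma 4 prescribes the matrices freely, whereas BFGS matrices are determined by earlier gradients. We let the first objective steer the iterates along a long secant cycle. This cycle is lifted to a parabola, on which the other objectives can take arbitrary values. The following lemma supplies a cycle with as many distinct points as we need.

**Lemma 5.** *Let $N\ge1$. For all small $\delta>0$, there are $4N$-periodic real sequences $z_k,a_k$ with the following properties. Put*
$$c_k=\frac{a_k-a_{k-1}}{z_k-z_{k-1}},\qquad p_{k+1}=-a_k-c_k(z_{k+1}-z_k).\tag{9}$$
*The numbers $z_0,\dots,z_{4N-1}$ are distinct, and $z_k<z_l$ implies $a_k<a_l$ and $p_k<p_l$. As $\delta\to0$, the sequences have these limits:*

| $k\bmod4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\bar z_k$ | $-5$ | $-1$ | $5$ | $1$ |
| $\bar a_k$ | $-3$ | $-2$ | $3$ | $2$ |
| $\bar c_k$ | $5/6$ | $1/4$ | $5/6$ | $1/4$ |
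| $\bar p_k$ | $-1/2$ | $-1/3$ | $1/2$ | $1/3$ |

**Proof:** Let $[i]\in\{0,\dots,N-1\}$ be the residue of $i$ modulo $N$, and put $M=10N$. Define
$$\alpha_{4i}=5M[i]+[i+1],\qquad\alpha_{4i+1}=3M[i],\qquad\alpha_{4i+2}=-\alpha_{4i+3}=M^2[i+1].$$
Set $a_k=\bar a_k+\delta\alpha_k$ and $z_k=\bar z_k+\delta^2\alpha_k$. The limits follow from (9). They give the required order between different classes modulo $4$.

From (9), $p_k=\bar p_k+\delta\beta_k+O(\delta^2)$, where
$$\beta_{k+1}=\begin{cases}-(\alpha_k+2\alpha_{k-1})/3,&k\text{ even},\\ (3\alpha_{k-1}-5\alpha_k)/2,&k\text{ odd}.\end{cases}$$
Substitution gives
$$\beta_{4i}=4M^2[i],\qquad\beta_{4i+1}=\frac{(2M^2-5M)[i]-[i+1]}3,$$
$$\beta_{4i+2}=\frac32[i+1],\qquad\beta_{4i+3}=-\frac{M^2[i+1]+6M[i]}3.$$
In the classes $0,1,2,3$, both $\alpha$ and $\beta$ are strictly increasing functions of $[i]$, $[i]$, $[i+1]$ and $-[i+1]$, respectively. So for small $\delta$, the numbers $z_k,a_k,p_k$ have the same strict order within each class. ∎

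**Theorem 4.** *Suppose $\Phi$ is not dominated. There is $\sigma_\Phi>0$, depending only on $\Phi$, with the following property.*

*For any scalar parameters with $\sigma_0\le\sigma_\Phi$, there is a problem in $\mathbb R^2$ on which Algorithm 1, with damped BFGS updates and $B_j^0=I$, cycles from an open set of starting points. The $f_j$ are convex and $C^\infty$ with Lipschitz gradients, the $g_j$ are strongly convex, and the generated matrices are bounded.*

*If $\Phi(r)\ge r_{(2)}$ for all $r$, this holds for every $\sigma_0\in(0,1)$.*

**Proof:** *Step 1: the target reductions.* We construct $v^0,\dots,v^{4N-1}$ with
$$\sum_kv^k=0,\qquad\Phi(v^k)>0,\qquad v_1^k=(-1)^k\frac{35}3.\tag{10}$$
Start from (1). Since $\{\Phi>0\}$ is open, we may perturb the vectors, keeping their sum zero, so that they are rational and have nonzero first entries. Multiply them by a common denominator. Then replace each vector $v$ by $|v_1|$ copies of $v/|v_1|$.

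The first entries $1$ and $-1$ now occur equally often. Arrange the vectors so that these entries alternate, starting with $1$. Write the list twice and multiply it by $35/3$. This gives (10).

If $\Phi(r)\ge r_{(2)}$ for all $r$, use the following choice instead. Let $N=m$, and take $v_1^k$ as in (10). For $j\ge2$, put $v_j^k=35/3$, except that $v_j^{2j}=-35(4N-1)/3$. Each vector has at most one entry different from $35/3$, so $\Phi(v^k)\ge35/3$.

In either case, put $\sigma_\Phi=\frac19\min_k\Phi(v^k)$. In the second case, $\sigma_\Phi>1$.

*Step 2: the first objective.* Take the sequences of Lemma 5 and set
$$x^k=(z_k,z_k^2)^T,\qquad s^k=x^{k+1}-x^k,\qquad h_k=z_{k+1}-z_k.$$
On the convex hull of the $z_k$, let $\phi$ and $\psi$ be primitives of the piecewise linear interpolants of $(z_k,a_k)$ and $(z_k,p_k)$. Both are strictly convex by Lemma 5.

By Lemma 2(1), we can replace $\phi$ by a convex $C^\infty$ function on $\mathbb R$ with bounded second derivative and with the same values and derivatives at the $z_k$. Put $f_1(x)=\phi(x_1)$. By Lemma 2(2), choose a strongly convex $g_1$ such that $g_1(x^k)=\psi(z_k)$ and $(p_k,0)^T$ is an interior point of $\partial g_1(x^k)$.

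For the reference matrix $\bar B_1^k=\operatorname{diag}(c_k,0)$, equation (9) gives
$$-\nabla f_1(x^k)-\bar B_1^ks^k=(p_{k+1},0)^T\in\operatorname{int}\partial g_1(x^{k+1}).\tag{11}$$
As $\delta\to0$, the differences $\phi(z_k)-\phi(z_{k+1})$ and $\psi(z_k)-\psi(z_{k+1})$ tend to $10(-1)^k$ and $\frac53(-1)^k$. Hence $F_1(x^k)-F_1(x^{k+1})\to v_1^k$.

With the reference matrix, the model value is
$$Q_1(x^k,s^k)=a_kh_k+\tfrac12c_kh_k^2+\psi(z_{k+1})-\psi(z_k).$$
It tends to $-7$ for even $k$ and to $-35/6$ for odd $k$.

*Step 3: the other objectives.* By Lemma 2(1), fix a smooth convex function $\chi$ with bounded second derivative whose values at $-5,-1,1,5$ are $5,0,0,5$, and whose derivatives there are $-3,-1,1,3$. Put
$$\hat c_k=\frac{\chi'(z_k)-\chi'(z_{k-1})}{z_k-z_{k-1}},\qquad E_k=\chi(z_{k+1})-\chi(z_k)-\chi'(z_k)h_k-\tfrac12\hat c_kh_k^2.$$
As $\delta\to0$, the pair $(\hat c_k,E_k)$ tends to $(2/3,5/3)$ for even $k$ and to $(1/2,2)$ for odd $k$.

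Now fix $\delta$ so small that, for all $k$:

- $|F_1(x^k)-F_1(x^{k+1})-v_1^k|<\sigma_\Phi$;
- $-8<Q_1(x^k,s^k)<0$ with the reference matrix;
- $E_k>1$ and $|z_k+z_{k+1}|<7$;
- $c_{k+1}/c_k>1/4$ and $\hat c_{k+1}/\hat c_k>1/4$.

Choose $K>8+\max_{j,k}|v_j^k|$ with $K\hat c_0\ge c_0$. For $j\ge2$, put $f_j(x)=K\chi(x_1)$.

Any values at the points $x^k$ satisfy (2) with $\xi^k=M(2z_k,-1)^T$ and $M$ large, since $(\xi^k)^T(x^l-x^k)=-M(z_l-z_k)^2$. By (10) and Lemma 2(2), we can therefore choose strongly convex $g_j$ such that
$$F_j(x^k)-F_j(x^{k+1})=v_j^k\qquad(j\ge2).$$
With the reference matrices $\bar B_j^k=\operatorname{diag}(K\hat c_k,0)$, we get $Q_j(x^k,s^k)=-v_j^k-KE_k<-8$.

Write $y_j^k=\nabla f_j(x^{k+1})-\nabla f_j(x^k)$. The reference matrices thus satisfy
$$Q_j(x^k,s^k)<-8<Q_1(x^k,s^k)<0\quad(j\ge2),\qquad(s^k)^Ty_j^k>0.2\,(s^k)^T\bar B_j^ks^k\quad(j\in\Lambda_m).\tag{12}$$
At the initial iteration only, replace every $\bar B_j^0$ by $\operatorname{diag}(c_0,0)$. This preserves (11) and (12), since $c_0\le K\hat c_0$.

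*Step 4: the actual matrices.* Conditions (11) and (12) are open in the matrices, and by periodicity there are finitely many of them. Fix $\eta>0$ so that they hold for all symmetric matrices within distance $50\eta$ of the reference matrices. Start with $B_j^0=\operatorname{diag}(c_0,\eta)$, and ignore the trust region constraint for the moment.

We show by induction that the iterates are the points $x^k$, and that
$$\|B_j^k-\bar B_j^k\|\le50\eta,\qquad0<(B_j^k)_{22}\le\eta.\tag{13}$$
Suppose this holds at iteration $k$. By (11), $s^k$ minimizes $Q_1(x^k,\cdot)$. By (12), $Q_1$ is the largest model at $s^k$. Hence $s^k$ minimizes $\max_jQ_j(x^k,\cdot)$, and $0<\tau_k<8$. Moreover,
$$\Phi(r^k)>\Phi(v^k)-\sigma_\Phi\ge8\sigma_\Phi.$$
So $\rho>\sigma_\Phi\ge\sigma_0$, and the step is accepted.

By (12), the update is given by (3), and it preserves positive definiteness. The second entry of $y_j^k$ is zero, so the update cannot increase the $(2,2)$ entry.

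Both $B_j^{k+1}$ and $\bar B_j^{k+1}$ map $s^k$ to $y_j^k$. Their difference is therefore a symmetric matrix that annihilates $s^k=h_k(1,z_k+z_{k+1})^T$. Hence
$$B_j^{k+1}-\bar B_j^{k+1}=(B_j^{k+1})_{22}\,\zeta\zeta^T,\qquad\zeta=(-z_k-z_{k+1},1)^T.$$
Since $\|\zeta\|^2<50$, this proves (13) at iteration $k+1$.

Thus the matrices are bounded and the iterates are periodic. The points are non-critical by Lemma 3(4).

The conditions used above are also open in the starting point. For a start near $x^0$, the first two steps still end at $x^1$ and $x^2$, are accepted, and require no damping. From iteration $2$ onward, the induction applies unchanged.

*Step 5: normalization.* Change variables to $\tilde x=\operatorname{diag}(\sqrt{c_0},\sqrt\eta)\,x$. The unconstrained subproblem and the update (3) are covariant under this change, and the initial matrices become $I$. Finally, scale the problem as described at the beginning of Section 5, so that all steps are shorter than $\Delta_{\rm ini}$. The trust region constraint is then never active. ∎

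**Note 3.** The problems in Theorems 3 and 4 have bounded level sets, and the matrices are bounded. They satisfy the hypotheses of the convergence theorem in [1]. So, even with the damped BFGS update, the guarantee that accumulation points are critical holds for all parameter choices if and only if $\Phi$ is dominated.

### 5.3 Loss of the linear rate

The next result shows that the square summability in Theorem 2 cannot be improved for any mean other than the minimum.

**Theorem 5.** *Suppose $\Phi\ne\min$. There are strongly convex quadratics $f_j$ on $\mathbb R^2$ and a constant $b$ for which the following holds with $g_j=0$.*

*Let $\{\varepsilon_k\}$ be any positive nonincreasing sequence with $\sum_k\varepsilon_k^2\le3/4$ and $3\varepsilon_0\le\Delta_{\rm ini}$. Then there are a starting point and matrices $B_j^k=\beta_j^kI$, with $1/6\le\beta_j^k\le b$, for which every trial step has $\rho>1$ and*
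$$\operatorname{dist}(x^k,X^*)=\varepsilon_k\qquad\text{for all }k.$$

**Proof:** Choose $r$ with $\Phi(r)>\min_jr_j$. After relabelling, shifting and scaling, we have $r_1=0$ and $0\le r\le\mathbf 1$. By monotonicity, $\gamma=\Phi(\mathbf 1-e_1)\in(0,1]$.

Put $K=9/\gamma$, $e=(1,0)^T$, and
$$f_1(x)=\tfrac12\|x-e\|^2,\qquad f_j(x)=\tfrac K2\|x+e\|^2\quad(j\ge2).$$
Then $X^*$ is the segment $[-e,e]$. Define
$$x^k=(z_k,(-1)^k\varepsilon_k)^T,\qquad z_0=\tfrac34,\qquad z_{k+1}=z_k-\tfrac13\varepsilon_k^2.$$
All $z_k$ lie in $[1/2,3/4]$, so these points have the required distances to $X^*$.

Fix $k$. Put $s=x^{k+1}-x^k$ and $\theta=\varepsilon_k/(\varepsilon_k+\varepsilon_{k+1})\in[1/2,1)$. Then
$$\varepsilon_k^2\le\theta\|s\|^2,\qquad\|s\|^2\le5\varepsilon_k^2,\qquad x^k+\theta s=pe\ \text{ for some }p\in[\tfrac12,\tfrac34].$$
Choose $h$ so that $\lambda_1=h(1+p)/2$ and $\lambda_2=h(1-p)/(2K)$ have sum one. Then $0<h\le4/3$, and
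$$\lambda_1\nabla f_1(x^k)+\lambda_2\nabla f_2(x^k)=h(x^k-pe)=-h\theta s.\tag{14}$$
Set $\tau=\frac12h\theta\|s\|^2<4\varepsilon_k^2$, and define $\beta_j^k$ by $Q_j(x^k,s)=-\tau$. Explicitly,
$$\tfrac12\beta_1^k\|s\|^2=(1-\tfrac h2)\theta\|s\|^2-\tfrac13(1-p)\varepsilon_k^2,$$
$$\tfrac12\beta_j^k\|s\|^2=(K-\tfrac h2)\theta\|s\|^2+\tfrac K3(1+p)\varepsilon_k^2\qquad(j\ge2).$$
These formulas give $1/6\le\beta_j^k\le4K=:b$ and $\lambda_1\beta_1^k+\lambda_2\beta_2^k=h\theta$.

By (14), $s$ minimizes $\lambda_1Q_1+\lambda_2Q_2$. All models are equal at $s$, and $\|s\|<\Delta_{\rm ini}$. So $s$ solves the subproblem.

Finally, $r_1\ge-\varepsilon_k^2/6$ and $r_j\ge K\varepsilon_k^2/2$ for $j\ge2$. Hence
$$\Phi(r)\ge\left(\frac{K\gamma}2-\frac16\right)\varepsilon_k^2>4\varepsilon_k^2>\tau.\qquad∎$$

For instance, the distance can be of order $1/(\sqrt k\log k)$.

### 5.4 Two boundaries of the failure

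A mean that is not dominated can still be safe on a restricted class of problems. We consider two such classes.

**Theorem 6.** *Consider Algorithm 1 with exact Hessians, on problems with $f_j\in C^2$ and $\mu I\preceq\nabla^2f_j\preceq\kappa\mu I$ for a common $\mu>0$.*

1. *If $\kappa<2$, then every accumulation point is critical, for every mean.*
2. *If $\kappa>2$ and $\Phi$ is not dominated, there is such a problem in $\mathbb R^2$, with $g_j=0$, on which the method cycles from some starting point for all sufficiently small $\sigma_0$.*

**Proof:** Parts 2 and 3 of Lemma 3 give
$$r_j\ge\tau-\tfrac12(\kappa-1)\mu\|d\|^2\ge(2-\kappa)\tau.$$
For $\kappa<2$, condition (4) follows, and Theorem 1 proves part 1.

For part 2, take vectors satisfying (1) with $N$ odd and large. Let $x^k$ be the point of the unit circle at angle $k\pi(1-1/N)$. This sequence has exact period $N$.

The vectors $s^k=x^{k+1}-x^k$ and $c^k=-(x^k+x^{k+1})/2$ are orthogonal. So the symmetric matrix
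$$H_k=\tfrac12I+\frac{c^k(s^k)^T+s^k(c^k)^T}{\|s^k\|^2}$$
satisfies $H_ks^k=-x^k$. As $N\to\infty$, $H_k\to\frac12I$ uniformly in $k$.

Choose $R>0$ so that the balls of radius $R$ about the $x^k$ are disjoint. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\varphi_k(0)=0$ and
$$\varphi_k(x)=\tfrac12\,\omega\big(\delta\log(\|x\|/R)\big)\,x^T(H_k-I)x\qquad(x\ne0).$$
Differentiation shows that $I+\nabla^2\varphi_k(x)$ is within $O(\delta)$ of a convex combination of $I$ and $H_k$, uniformly in $x$.

Choose compactly supported smooth functions $h_j$ that are constant near each $x^k$ and satisfy $h_j(x^k)-h_j(x^{k+1})=v_j^k$. Set
$$f_j(x)=\tfrac12\|x\|^2+\sum_{k=0}^{N-1}\varphi_k(x-x^k)+\delta h_j(x).$$
Taking first $N$ large and then $\delta$ small places all Hessian eigenvalues in an arbitrarily small neighbourhood of $[1/2,1]$.

At $x^k$, every $f_j$ has gradient $x^k$ and Hessian $H_k$. So the unconstrained step is $s^k$, with $\tau_k=-\frac12(x^k)^Ts^k\in(0,1]$ and $r^k=\delta v^k$. After scaling to fit $\Delta_{\rm ini}$, the method cycles whenever $\sigma_0\le\delta\min_k\Phi(v^k)$. ∎

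**Theorem 7.** *Let $1\le\ell<m$, $q\ge1$ and $\Phi(r)=r_{(\ell+1)}$. Consider problems whose objectives $F_1,\dots,F_m$ lie in an affine space of functions of dimension at most $q$.*

1. *If $(q+1)\ell<m$ and the matrices are bounded, then every accumulation point is critical.*
2. *If $(q+1)\ell\ge m$, then for any scalar parameters there are such problems, with strongly convex objectives, on which the method cycles with bounded matrices. This holds both for exact Hessians and for damped BFGS updates with $B_j^0=I$.*

**Proof:** For each $J\subseteq\Lambda_m$ with $|J|=m-\ell$, let $C_J$ be the convex hull of the functions $F_j$, $j\in J$. If $(q+1)\ell<m$, any $q+1$ of these index sets have a common element. By Helly's theorem in dimension $q$, all the sets $C_J$ contain a common function $w^TF$, where $w\in S_m$.

At an accepted step, there is such a set $J$ with $r_j^k\ge\sigma_0\tau_k$ for all $j\in J$. Since $w^TF\in C_J$, we obtain $w^Tr^k\ge\sigma_0\tau_k$. Theorem 1 proves part 1.

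If $(q+1)\ell\ge m$, partition $\Lambda_m$ into $p$ nonempty groups of size at most $\ell$, where $2\le p\le q+1$. Give all members of a group the same objective. Then $\Phi$ induces a mean on $\mathbb R^p$ that is at least the second smallest entry. Apply Theorems 3 and 4 to this mean. The resulting $p$ functions lie in an affine space of dimension at most $q$. ∎

## 6 Conclusion

We have classified the means that can serve as the actual reduction in the method of [1]. For convex problems and bounded matrices, criticality of accumulation points is guaranteed exactly for means bounded above by a fixed weighted average. All other means admit cycles on strongly convex problems in the plane. Under strong convexity and Lipschitz gradients, only the minimum guarantees a linear rate for all bounded model matrices.

Three questions remain open here. For a general non-dominated mean, our BFGS example requires a small threshold $\sigma_0$, and we do not know whether this restriction is necessary. The slow sequences in Theorem 5 use specially chosen matrices, so they do not determine the rate of the BFGS version. The borderline case $\kappa=2$ of Theorem 6 is not treated.
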